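# A Time-Space Lower Bound for Convex Hulls and Vertex Enumeration of Simple Polytopes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The reverse search algorithm of Avis and Fukuda lists the $v$ vertices of a polytope given by a non-degenerate system of $n$ inequalities in $R^d$ in time $O(ndv)$, with almost no workspace. We show that its time-space product is essentially optimal when the input is read-only and the dimension is logarithmic. For every real $k\ge1$ and every $0<\varepsilon<1$ we construct simple polytopes with $n$ facets, dimension $O(\log n)$ and $n^{k-\varepsilon}\le v\le n^{k+\varepsilon}$ vertices, on which time $T$ and workspace $S$ must satisfy
$$TS\ \ge\ n^{1-\varepsilon}\,v .$$
Reverse search achieves $TS\le nv(\log n)^{O(1)}$ on these inputs. The bound has the following features:

(a) It rests on no unproved hypothesis and does not restrict the arithmetic;

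(b) It holds for randomized algorithms, and for output in any order, with repetitions;

(c) It holds although no inequality is redundant and a starting vertex is given;

(d) It carries over to the facets of a simplicial convex hull;

(e) It carries over to algorithms that overwrite the input by pivoting, even if a pivot takes unit time.

The construction embeds a binary linear code in a simple polytope with few facets and few additional vertices.

## 1. Introduction

This paper asks how much the reverse search algorithm of Avis and Fukuda [4] can be accelerated by giving it more memory. On a non-degenerate system of $n$ inequalities, that algorithm needs to remember only its current vertex, and it scans the whole input a constant number of times per vertex. With room for $s$ vertices one might hope to share each scan among all of them. One might even hope for much more. In a product of $k$ polygons, $s$ consecutive edges of each polygon determine about $s^k$ vertices, and a single scan can confirm them all. We show that in general the gain is at most linear in the workspace, up to a factor $n^\varepsilon$, however large a polynomial the output size is.

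We use the branching program model of Borodin and Cook [9]. The inequalities are stored in a read-only array. An algorithm with *workspace* $S\ge1$ has at most $2^S$ memory states. In one *step* it may read one whole inequality, write at most one vertex to a write-only output, and change its state. Its actions may depend arbitrarily on its state, on the step number, on the inequality just read, and on a random string that it can consult free of charge. Its *time* $T$ is the maximum number of steps.

A vertex may be written as a vector of coordinates or as the set of positions of its tight inequalities. The algorithm *enumerates the vertices* of an input if, with probability at least $1/2$, the set of items written is exactly the vertex set. A system in $d$ variables is *non-degenerate* if exactly $d$ inequalities are tight at each vertex.

**Theorem 1.1.** Fix reals $k\ge1$ and $0<\varepsilon<1$. For infinitely many $n$ there is a family of systems of $n$ inequalities in $d=O(\log n)$ variables with the following properties.

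(a) Each system is non-degenerate and has integer coefficients of $(\log n)^{O(1)}$ bits. It defines a simple polytope that has $n$ facets and has the origin as a vertex.

(b) The largest number $v$ of vertices in the family satisfies $n^{k-\varepsilon}\le v\le n^{k+\varepsilon}$, and every member has $\Omega(v)$ vertices.

(c) Every algorithm that enumerates the vertices of each member, from read-only input, in time $T$ and workspace $S$ satisfies $TS\ge n^{1-\varepsilon}v$.

The implied constants depend only on $k$ and $\varepsilon$.

Thus an algorithm that spends $n^{\gamma}$ steps per vertex on these inputs needs at least $n^{1-\gamma-\varepsilon}$ bits. In particular, polylogarithmic time per vertex requires a workspace almost as large as the input.

We describe the proof informally. Take a linear code with about $N^k$ codewords, each consisting of a constant number $L$ of symbols from an alphabet of size $N$. We build a simple polytope that has a vertex for each codeword and a ridge for each pair (position, symbol). The vertex of a codeword lies on the ridges of its $L$ symbols. The input consists of this polytope together with inequalities that shave off a random half of those ridges. Before writing the vertex of a codeword, an algorithm must make sure that $L$ particular inequalities are absent. One scan can establish the absence of only about $S$ inequalities. We choose the code so that $S$ symbols in each position accommodate at most $SN^{\varepsilon}$ codewords, as long as $S\le N^{1-\varepsilon}$. One scan therefore yields few vertices.

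The main difficulty is geometric. The polytope may have only about $N$ facets, and its total number of vertices must stay close to $N^k$, although there are $N^L$ strings of symbols. We obtain it from a general construction in which an edge of the polytope appends a letter to a word. An edge that would complete a forbidden set of letters runs off to a distant bounding hyperplane instead. The forbidden sets will express violated parity checks.

We now turn to earlier work. With ample memory the factor $n$ in the time of reverse search can be reduced. For points in general position, Seidel's shelling algorithm [16] spends $O(d^3\log n)$ time per facet after solving $n$ linear programs. Chan [10] accelerates pivoting in fixed dimension by ray shooting data structures. Both use at least linear space.

Work on read-only geometric algorithms, surveyed in [5], has concentrated on the plane. Asano, Mulzer, Rote and Wang [2] treat constant workspace. Darwish and Elmasry [12] give a time-space trade-off for planar convex hulls, and Banyassady et al. [6] give one for Voronoi diagrams. When a planar hull must be reported in order, Beame's bound for sorting [8] gives $TS=\Omega(n^2)$. Chan and Chen [11] prove lower bounds for planar hulls when the input is read in sequential passes. A bound of order $n^2$ is empty once $v\ge n^2$, since writing the output takes $v$ steps. We know of no earlier result showing that the product $nv$ is nearly necessary for large outputs.

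Several ingredients are borrowed. The division of a computation into stages is due to Borodin and Cook [9]. The hardness of certifying absence underlies [8], and also the bound of McKay and Williams [15] for printing the elements missing from a list. Bounding a polytope by one extra inequality in order to remove unwanted vertices is the "dwarfing" of Avis, Bremner and Seidel [3]. Our inequalities are also related in spirit to deformed products [1] and to Leontief systems [18]. The code is derived from the linear condenser of Li and Zhong [14], whose analysis uses the polynomial Freiman-Ruzsa theorem [13].

Section 2 gives the general construction of polytopes and Section 3 the code. They are combined in Section 4. Section 5 proves Theorem 1.1 and its consequences, and Section 6 contains an example.

## 2. Polytopes from Words

Let $E=\{1,\dots,d\}$, $d\ge2$, be a set of *letters*, partitioned into *blocks*. Let $\pi$ be a permutation of $E$ whose cycles are the blocks. A *word* is a finite sequence of letters. We write $ui$ for the word $u$ followed by the letter $i$, and $u^-$ for $u$ without its last letter. We call $u$ a *child* of $u^-$.

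Define affine functions of $w\in R^d$ by
$$z_i=1+w_{\pi(i)}-w_i,\qquad s_{\emptyset}=0,\qquad s_{ui}=2d^2s_u+z_i. \tag{2.1}$$
Let $U$ be a finite set of non-empty words that contains all non-empty prefixes of its members. The polytope $P(U)$ is given by
$$w\ge0,\qquad \sum_{i\in E}w_i\le d^2,\qquad s_u\ge0\quad(u\in U). \tag{2.2}$$
We call the hyperplane $\sum w_i=d^2$ the *cap*.

For $C\subseteq U$, let $I(C)$ be the set of last letters of the words in $C$. We call $C$ a *configuration* if it contains all non-empty prefixes of its members and $I(C)$ contains no entire block. Its *frontier* $\partial C$ consists of the words $u\in U-C$ for which $u^-$ is empty or lies in $C$. We call $U$ *regular* if, for every configuration $C$, the words of $C\cup\partial C$ have distinct last letters.

Let $C$ be a configuration and $i\in I(C)$. The *run* of $i$ is the sequence $i,\pi(i),\pi^2(i),\dots$, stopped just before the first letter outside $I(C)$. Such a letter exists because $I(C)$ contains no block. Let $w^C_i$ be the length of the run of $i$ for $i\in I(C)$, and let $w^C_i=0$ otherwise.

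**Proposition 2.1.** Let $U$ be regular. Then the system (2.2) is non-degenerate, and:

(a) The vertices off the cap are exactly the points $w^C$, where $C$ is a configuration. The inequalities tight at $w^C$ are $w_i\ge0$ for $i\notin I(C)$ and $s_u\ge0$ for $u\in C$.

(b) Each vertex on the cap is adjacent to some $w^C$. If some configuration contains a word of length two, then there is a vertex on the cap.

**Proof:** Fix a configuration $C$ and put $I=I(C)$. We begin with two observations. First, if $w$ vanishes outside $I$, then summing along a run gives
$$w_i=\sum_{l\text{ in the run of }i}(1-z_l),\qquad i\in I. \tag{2.3}$$
Second, suppose that $w\ge0$ and $\sum w_i\le d^2$. Then every $z_i$ is at least $1-d^2$, so $s_u\ge1$ implies $s_{ui}\ge1$. Every word of $U-C$ has a prefix in $\partial C$. Hence:

$(*)$ If $w\ge0$, $\sum w_i\le d^2$, $s_u\ge0$ for all $u\in C$, and $z_i\ge1$ for all $i\in I(\partial C)$, then $s_u\ge1$ for all $u\in U-C$.

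By regularity, $I(\partial C)$ is disjoint from $I$. Note also that $z_i\ge1$ whenever $w\ge0$ and $w_i=0$.

Consider the equations $w_i=0$ $(i\notin I)$ and $s_u=0$ $(u\in C)$. There are $d$ of them, by regularity. The second group is equivalent to $z_i=0$ for $i\in I$, so by (2.3) their unique solution is $w^C$. We have $w^C_i\ge1$ on $I$ and $\sum w^C_i\le d(d-1)<d^2$. By $(*)$, $w^C$ is a vertex at which no further inequality is tight.

Each edge at $w^C$ is obtained by raising one of the $d$ tight functions to a value $\tau>0$, while the others stay zero. There are four cases.

(1) *We raise $w_i$, where $i$ is the last letter of some $u\in\partial C$, and $C+u$ is a configuration.* The vertex $w^{C+u}$ satisfies the other $d-1$ equations, so it is the other end of the edge.

(2) *We raise any other $w_i$, $i\notin I$.* The coordinates in $I$ whose runs stop just before $i$ increase by $\tau$, and the other coordinates in $I$ are unchanged. Every $l\in I(\partial C)$ other than $i$ has $w_l=0$, and so $z_l\ge1$. If $i$ itself lies in $I(\partial C)$, then $I+i$ contains the block of $i$, since we are not in case (1). Then $w_{\pi(i)}\ge\tau=w_i$, and $z_i\ge1$ as well. By $(*)$, the edge continues to the cap, and no other inequality becomes tight.

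(3) *We raise $s_u$, where $u\in C$ has no child in $C$.* The vertex $w^{C-u}$ satisfies the other $d-1$ equations, so it is the other end of the edge.

(4) *We raise $s_u$, where $u\in C$ has a child in $C$.* By (2.1), $z$ equals $\tau$ at the last letter of $u$, equals $-2d^2\tau$ at the last letter of each child of $u$ in $C$, and vanishes on the rest of $I$. For $\tau\le1/2$, (2.3) gives $w_l\ge1/2$ for all $l\in I$, and $w_l\ge1+2d^2\tau$ when $l$ is the last letter of such a child. The cap is therefore reached at some $\tau<1/2$. By $(*)$, no other inequality becomes tight up to and including that point.

So every neighbour of $w^C$ is either some $w^{C'}$ or a vertex on the cap with exactly $d$ tight inequalities. Case (4) gives the last assertion of (b).

It remains to see that there are no other vertices. The origin $w^\emptyset$ is the unique minimizer of $\sum w_i$. Any other vertex has a neighbour with a smaller sum, and this neighbour is off the cap. By induction on the sum, the neighbour is some $w^C$, so the vertex is among those already found. □

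We shall use two consequences. If there are $c$ configurations, then $P(U)$ has between $c$ and $(d+1)c$ vertices. Also, the words $u\in U$ with $s_u=0$ at any one vertex all lie in a single configuration.

## 3. Linear Maps with Large Images

The code is given by the following proposition. Its codewords are the tuples $(h_1(x),\dots,h_L(x))$. We write $F_2$ for the field with two elements.

**Proposition 3.1.** For reals $k\ge1$ and $0<\theta<1$ there is a constant $L$ such that the following holds for infinitely many integers $r$. Put $N=2^r$ and $m=\lceil kr\rceil$. There are surjective linear maps $h_1,\dots,h_L:F_2^m\to F_2^r$ such that $x\mapsto(h_1(x),\dots,h_L(x))$ is injective, and every $X\subseteq F_2^m$ satisfies
$$\max_j|h_j(X)|\ \ge\ N^{-\theta}\min(|X|,N). \tag{3.1}$$

### 3.1. Halving the length

For $A,B\subseteq F_2^\ell$, let $\mathcal E(A,B)$ count the solutions of $a+b=a'+b'$ with $a,a'\in A$ and $b,b'\in B$. The Cauchy-Schwarz inequality gives $\mathcal E(A,B)^2\le\mathcal E(A,A)\,\mathcal E(B,B)$. We need two published theorems, in which $A$ is non-empty, $K\ge2$, and the implied constants are absolute.

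*Balog-Szemerédi-Gowers* (see [17], Section 2.5). If $\mathcal E(A,A)\ge|A|^3/K$, then some $A'\subseteq A$ has $|A'|\ge|A|/K^{O(1)}$ and $|A'+A'|\le K^{O(1)}|A'|$.

*Gowers-Green-Manners-Tao* ([13], Theorem 1.2). If $|A+A|\le K|A|$, then $A$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|A|$.

Together they show that if $\mathcal E(A,A)\ge|A|^3/K$, then there is a subspace $H$ with $|H|\le|A|$, one coset of which contains at least $|A|/K^{O(1)}$ elements of $A$.

The next proposition is essentially the basic condenser of Li and Zhong [14]. They use it to reach rates slightly above $1/2$. We need rates close to 1, and so include a proof.

**Proposition 3.2.** For $0<\delta<1/2$ there are constants $\eta>0$ and $c$ with the following property. For all large $\ell$ there is a list of $c+3$ linear maps $F_2^{2\ell}\to F_2^\ell$ such that, whenever $\delta\le\alpha\le1-\delta$ and $X\subseteq F_2^{2\ell}$ has $|X|\ge2^{2\alpha\ell}$, the image of $X$ under one of them has size at least $2^{(\alpha+\eta)\ell}$.

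**Proof:** Let $c=\lceil9/\delta^2\rceil$. There are linear maps $G_1,\dots,G_c$ of $F_2^\ell$ to itself for which no pair of subspaces $W,H$ satisfies
$$\dim W\ge\delta\ell/2,\qquad \operatorname{codim}H\ge\delta\ell/2,\qquad G_iW\subseteq H\ \text{ for all }i. \tag{3.2}$$
Indeed, there are at most $2^{2\ell^2}$ pairs, and uniformly random maps satisfy (3.2) for a given pair with probability at most $2^{-c\delta^2\ell^2/4}$. Write the elements of $F_2^{2\ell}$ as pairs $(a,b)$. Our maps are
$$a,\qquad b,\qquad a+b,\qquad a+G_ib\quad(i=1,\dots,c).$$

Put $M=2^{\alpha\ell}$ and $K=2^{\eta\ell}$, where $\ell$ is so large that $K\ge2$. Suppose that $|X|\ge M^2$ and that all the images have size less than $KM$. The signs $\lesssim$ and $\gtrsim$ will hide factors $K^{O(1)}$ with absolute exponents.

Delete from $X$ every pair whose first coordinate occurs in fewer than $M/(2K)$ pairs. At least $M^2/2$ pairs remain. Let $A$ and $B$ be their two projections, so that $M\lesssim|A|,|B|\le KM$. The remaining pairs have at most $KM$ distinct sums, whence
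$$\mathcal E(A,B)\ge (M^2/2)^2/(KM)\gtrsim M^3 .$$
Since $\mathcal E(B,B)\le|B|^3$, it follows that $\mathcal E(A,A)\gtrsim|A|^3$. So there is a subspace $H$ with $|H|\le KM$ and a coset $a_0+H$ containing $\gtrsim M$ elements of $A$.

Let $X'$ be the set of remaining pairs with first coordinate in $a_0+H$. By the deletion rule, $|X'|\gtrsim M^2$. Call $b$ *popular* if it is the second coordinate of at least $|X'|/(2KM)\gtrsim M$ pairs of $X'$. The popular elements account for at least half of $X'$, and each accounts for at most $KM$ pairs. So there are $\gtrsim M$ of them.

Fix $i$. If $b$ is popular, the coset $a_0+G_ib+H$ contains $\gtrsim M$ elements of the image of $X$ under the map $a+G_ib$. That image has size less than $KM$. Hence $G_ib+H$ takes $\lesssim1$ values as $b$ ranges over the popular elements.

Applying this for every $i$, we see that the popular elements lie in $K^{O(c)}$ cosets of
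$$W=\{b: G_ib\in H\text{ for all }i\}.$$
Therefore $\dim W\ge(\delta-O(c\eta))\ell$, while $\dim H\le(1-\delta+\eta)\ell$. If $\eta$ is small enough in terms of $\delta$, then $W$ and $H$ satisfy (3.2), a contradiction. □

### 3.2. Recovering the size

Repeated halving produces an image that fills much of its range but is far smaller than $X$. We make up the loss by applying several maps side by side.

**Proposition 3.3.** Let $K,Q\ge1$, and let $\Phi$ be a non-empty list of maps on a finite set. Suppose that every subset of size at least $K$ has an image of size at least $Q$ under some member of $\Phi$. Then for every integer $\rho\ge0$ and every subset $X$ there is a $\rho$-tuple $\phi$ of members of $\Phi$, regarded as a single map, with
$$|\phi(X)|\ \ge\ (4|\Phi|)^{-\rho}\min(|X|/K,\ Q^\rho).$$

**Proof:** We may assume that $X$ is non-empty. The case $\rho=0$ is trivial. Assume the statement for $\rho$, and put
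$$\mu=\left\lceil(4|\Phi|)^{-\rho}\min(|X|/(2K),\ Q^\rho)\right\rceil .$$
As long as at least half of $X$ is left, we can remove $\mu$ elements on which some $\rho$-tuple is injective. When this process stops, let $\phi$ be the tuple used most often. Suppose it was used $t$ times, and let $Y$ be the union of the corresponding sets. Then $|Y|=t\mu\ge|X|/(2|\Phi|^\rho)$, and every fibre of $\phi$ in $Y$ has at most $t$ elements.

If at least half of $Y$ lies in fibres of size less than $K$, then
$$|\phi(X)|\ge|Y|/(2K)\ge|X|/(4|\Phi|^\rho K),$$
and any extension of $\phi$ to a $(\rho+1)$-tuple suffices.

Otherwise at least $|Y|/(2t)=\mu/2$ fibres have size at least $K$. Some single $f\in\Phi$ takes at least $Q$ values on each of at least $\mu/(2|\Phi|)$ of them. The image of $X$ under $(\phi,f)$ then has size at least $\mu Q/(2|\Phi|)$, which is enough since $Q\ge1$. □

**Proof of Proposition 3.1:** Put $\delta=\theta/(3k)$ and take $\eta$ and $c$ from Proposition 3.2. Choose an integer $p\ge1/\eta$ such that $t=2^p\ge2k$. For large $\ell$, compose the maps of Proposition 3.2 through $p$ halvings in all possible ways, as in [7] and [14]. This gives a list $\Phi$ of $(c+3)^p$ linear maps $F_2^{t\ell}\to F_2^\ell$.

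Define the *rate* of a set as the binary logarithm of its size divided by the dimension of the ambient space. A suitable map at each halving takes a set of rate $\alpha\ge\delta$ to one of rate at least $\min(\alpha,1-\delta)+\eta$. Hence $\Phi$ satisfies the hypothesis of Proposition 3.3 with $K=2^{\delta t\ell}$ and $Q=2^{(1-\delta)\ell}$.

Let $\rho=\lfloor t/k\rfloor\ge t/(2k)$ and $r=\rho\ell$. Then $m\le t\ell$, $K\le N^{2\theta/3}$ and $Q^\rho=N^{1-\delta}\ge N^{1-2\theta/3}$. The $\rho$-tuples from $\Phi$ are linear maps to $F_2^r$. Since $(4|\Phi|)^\rho$ is a constant, they satisfy (3.1) for large $\ell$.

Restrict these maps to a subspace of dimension $m$. Replace each by a surjective map whose kernel is contained in the original kernel. This is possible because $m\ge r$, and it makes no image smaller. Finally add $\lceil k\rceil$ coordinate projections to ensure injectivity. □

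## 4. The Hard Inputs

Fix $k$ and $\theta$, and take $h_1,\dots,h_L$ from Proposition 3.1, with $r$ large. From now on implied constants may depend on $k$ and $\theta$.

### 4.1. Spelling the codewords

Let $g=\lfloor\theta r/L\rfloor$. A *depth vector* is a tuple $q=(q_1,\dots,q_L)$ of multiples of $g$ with $0\le q_j<r$. There are $O(1)$ depth vectors. For each of them consider the linear relations
$$\chi_1(y_1)+\dots+\chi_L(y_L)=0$$
that hold for all codewords $(y_1,\dots,y_L)$, and in which each $\chi_j$ is a linear functional of the first $q_j$ bits of $y_j$. Choose a basis of these relations, and call its members the *checks* of $q$. There are at most $Lr$ of them. Bit strings of lengths $q_1,\dots,q_L$ satisfy all checks of $q$ exactly when they are prefixes of the symbols of one codeword.

We introduce two kinds of blocks.

* For $1\le j\le L$ and $1\le p\le r$, there is a block consisting of two *branching letters* $(j,p,0)$ and $(j,p,1)$.
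* For a check $\chi$, let $J=\{j:\chi_j\ne0\}$. For each $\beta\in F_2^J$ with $\sum\beta_j=1$, there is a block consisting of the *check letters* $(j,\chi,\beta)$, $j\in J$.

The number of letters is $d=O(r)$.

For $1\le j\le L$ and $y\in F_2^r$ we form a word $u(j,y)$. For $p=1,\dots,r$ in turn, write the branching letter $(j,p,b)$, where $b$ is bit $p$ of $y$. Follow it, in a fixed order, by all check letters $(j,\chi,\beta)$ such that bit $p$ is the last bit on which $\chi_j$ depends and $\chi_j(y)=\beta_j$.

Let $U_j$ be the set of non-empty prefixes of the words $u(j,y)$. Put $U=U_1\cup\dots\cup U_L$ and $P=P(U)$. For $x\in F_2^m$, let $C_x$ consist of the non-empty prefixes of the $L$ words $u(j,h_j(x))$.

**Proposition 4.1.** The set $U$ is regular. Each configuration meets each $U_j$ in the non-empty prefixes of a single, possibly empty, word. The sets $C_x$ are distinct configurations, and there are at most $2^mN^\theta r^{O(1)}$ configurations in all.

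**Proof:** The check letters that follow a branching letter are determined by the bits spelled so far. So if neither of two words in $U_j$ is a prefix of the other, they first differ at a pair of letters $(j,p,0)$, $(j,p,1)$. This pair is a block. A configuration $C$ therefore consists of the non-empty prefixes of $L$ words $u_1,\dots,u_L$, where $u_j$ is empty or lies in $U_j$.

No word of $U$ repeats a letter, and different sets $U_j$ use different letters. The frontier words in $U_j$ are the children of $u_j$, together with the words that leave $u_j$ by the opposite of one of its branching letters. Their last letters are distinct and do not occur in $u_j$. Hence $U$ is regular.

The set $I(C_x)$ contains no branching block. If it contained the block of $(\chi,\beta)$, we would have $\sum_j\chi_j(h_j(x))=\sum\beta_j=1$, which is impossible. So $C_x$ is a configuration. It determines $x$, by injectivity.

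To count configurations, let $p_j$ be the number of branching letters in $u_j$. Let $q_j$ be the largest multiple of $g$ smaller than $p_j$, with $q_j=0$ if $p_j=0$. Then $u_j$ includes all the check letters written after its first $q_j$ branching letters. If the first $q_j$ bits spelled by the words $u_j$ violated a check $\chi$ of $q$, the values of the $\chi_j$ would form a vector $\beta$ whose whole block lies in $I(C)$. So these bits are prefixes of the symbols of a codeword, and for given $q$ there are at most $2^m$ choices for them.

The configuration is determined by $q$, these bits, at most $g$ further bits for each $j$, and the lengths of the words $u_j$. The number of configurations is thus $O(2^m2^{gL}(d+1)^L)$, and $2^{gL}\le N^\theta$. □

By Proposition 2.1, $P$ is simple and has between $2^m$ and $2^mN^\theta r^{O(1)}$ vertices. Write $w^x$ for the vertex of $C_x$.

Each inequality of (2.2) is tight at some vertex. For $w_i\ge0$ this vertex is the origin, and for the cap it is given by Proposition 2.1(b). For $s_u\ge0$ it is a suitable $w^x$, because the $h_j$ are surjective. The coefficients, including the constant terms, are integers bounded in absolute value by some integer $M_0=2^{O(d\log d)}$.

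### 4.2. Optional inequalities

For $j=1,\dots,L$ put $D_j=d!\,M_{j-1}^d$ and $M_j=7D_jM_{j-1}$. For $y\in F_2^r$ let $t_{j,y}=s_u+s_{u^-}$, where $u=u(j,y)$. The *cut* $(j,y)$ is the inequality
$$3D_j\,t_{j,y}\ \ge\ 1. \tag{4.1}$$
Its coefficients are bounded by $M_j$. As $L$ is constant, they have $r^{O(1)}$ bits.

Let $Y=(Y_1,\dots,Y_L)$, where each $Y_j$ is a sequence of $N/2$ distinct elements of $F_2^r$. The *input* $Y$ lists the inequalities of $P$ in a fixed order, followed by the cuts $(j,y)$ for $j=1,\dots,L$, with $y$ running through $Y_j$. Let $P_Y$ be the resulting polytope. The number of inequalities is
$$n=d+1+|U|+LN/2,\qquad\text{and so}\qquad N\le n\le O(Nr). \tag{4.2}$$
We say that $x$ *survives* if $h_j(x)\notin Y_j$ for every $j$.

**Proposition 4.2.** Each input is non-degenerate, each of its inequalities defines a facet, and the origin is a vertex. The number of vertices of $P_Y$ is at least that of $P$ and at most $2^L$ times that of $P$. If $x$ survives then $w^x$ is a vertex of $P_Y$, and otherwise $w^x\notin P_Y$.

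**Proof:** We add the cuts in $L$ rounds. Let $P'\subseteq P$ be the polytope before round $j$, and assume that its system is non-degenerate. By Cramer's rule, the value of $t_{j,y}$ at a vertex of $P'$ is either zero or at least $1/D_j$.

Let $y\ne y'$. The functions $t_{j,y}$ and $t_{j,y'}$ have no common zero in $P$. Otherwise they would have one at a vertex of $P$, and then $u(j,y)$ and $u(j,y')$ would lie in one configuration, contrary to Proposition 4.1. Hence $t_{j,y}+t_{j,y'}\ge1/D_j$ at every vertex of $P'$, and so throughout $P'$. The subsets of $P'$ on which $t_{j,y}\le1/(3D_j)$ are therefore pairwise disjoint, and the cuts of round $j$ act independently.

The hyperplane of the cut $(j,y)$ contains no vertex of $P'$. The cut removes exactly the vertices with $s_u=s_{u^-}=0$, where $u=u(j,y)$. At each such vertex it crosses exactly two edges, namely those along which $s_u$ or $s_{u^-}$ increases. So each removed vertex is replaced by two non-degenerate vertices. In one the cut takes the place of $s_u\ge0$ among the tight inequalities, and in the other it takes the place of $s_{u^-}\ge0$.

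Thus the system stays non-degenerate, and the number of vertices is multiplied by a factor between 1 and 2. An inequality that was tight at some vertex remains so. For $j'>j$, a function $t_{j',y}$ that vanished at some vertex still does. Every $t_{j,y}$ vanishes initially at some $w^x$, so every cut that we add becomes tight at a vertex. In a non-degenerate system, an inequality that is tight at a vertex defines a facet.

Finally, no $t_{j,y}$ vanishes at the origin, and $t_{j,y}(w^x)=0$ exactly when $y=h_j(x)$. □

## 5. Complexity

### 5.1. The lower bound

**Proof of Theorem 1.1:** Take $\theta=\varepsilon/3$, and let the family consist of all inputs $Y$. Since $N^k\le2^m\le2N^k$ and
$$2^m\le v\le2^mN^\theta r^{O(1)}, \tag{5.1}$$
parts (a) and (b) follow from (4.2) and Proposition 4.2.

Consider an algorithm as in (c). It writes at most one vertex per step, so $T\ge2^m\ge N$. We may assume that $T\le nv$, and hence that $\log T=O(r)$. Put
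$$\lambda=4(S+\log_2T+L+2)=O(Sr).$$
We shall prove that
$$T\lambda\ =\ \Omega(2^mN^{1-\theta}). \tag{5.2}$$
This is clear if $\lambda>N^{1-\theta}$, so assume that $\lambda\le N^{1-\theta}$.

Choose $Y_1,\dots,Y_L$ independently and uniformly. Each $x$ survives with probability $2^{-L}$. Call the input *rich* if at least $2^{m-L-1}$ elements survive. There are never more than $2^m$ survivors, so the input is rich with probability at least $2^{-L-1}$. We can therefore fix the random string of the algorithm so that, with probability at least $2^{-L-2}$, the input is rich and the output is correct.

Divide the steps into $\lceil4T/N\rceil$ *stages* of at most $N/4$ steps each. Fix a stage and a memory state, and run that stage from that state on the random input. Let $X$ be the set of those $x$ for which $w^x$ is written. The inequalities of $P$ have fixed positions, so in either output format $X$ is determined by what the stage reads. Call the pair (stage, state) *lucky* if every member of $X$ survives and $\max_j|h_j(X)|\ge\lambda$.

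To bound the probability of this event, condition on the positions read and on their contents. This fixes $X$. Suppose that $|h_j(X)|\ge\lambda$ for some $j$. If a member of $h_j(X)$ has been seen in $Y_j$, the pair is not lucky. Otherwise at least $N/4$ entries of $Y_j$ are unread. They form a uniform sample without replacement from the unseen values, which number at most $N$ and include all of $h_j(X)$. The sample avoids $h_j(X)$ with probability at most
$$(1-\lambda/N)^{N/4}\le e^{-\lambda/4}.$$

There are at most $T2^S$ pairs, and $T2^Se^{-\lambda/4}<2^{-L-2}$. Hence there is a rich input on which the output is correct and no pair is lucky.

Follow the actual computation on this input. The set $X$ of each stage consists of survivors, by correctness and Proposition 4.2. Since no pair is lucky,
$$\max_j|h_j(X)|<\lambda\le N^{1-\theta}.$$
By (3.1), this forces $|X|<\lambda N^\theta$. But every survivor must be written in some stage, and so
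$$\frac{5T}{N}\,\lambda N^\theta\ \ge\ \left\lceil\frac{4T}N\right\rceil\lambda N^\theta\ \ge\ 2^{m-L-1}.$$
This proves (5.2). With (4.2) and (5.1) it gives
$$TS\ \ge\ \frac{n^{1-2\varepsilon/3}\,v}{(\log n)^{O(1)}}, \tag{5.3}$$
which exceeds $n^{1-\varepsilon}v$ for large $n$. □

The margin in (5.3) absorbs polylogarithmic factors. For example, a machine that prints a vertex in several pieces can be given a buffer of $(\log n)^{O(1)}$ bits, and is then covered by the theorem.

### 5.2. Reverse search and other pivoting algorithms

The algorithm of [4] keeps a dictionary and overwrites it at each pivot. However, a dictionary is determined by the input and by the $d$ inequalities of its co-basis. If these are held in the workspace, any row of the dictionary can be computed by reading one more inequality.

On a non-degenerate input, a single scan then performs all $d$ ratio tests at a vertex. The $d$ inequalities found by these tests suffice to identify the parent and the children of the vertex in the search tree. Reverse search makes $2(v-1)$ moves in this tree. On our inputs it therefore takes $O(nv)$ steps, with $(\log n)^{O(1)}$ bits of workspace and $(\log n)^{O(1)}$ bit operations per step. Its time-space product is $nv(\log n)^{O(1)}$, which is within a factor $n^{\varepsilon}$ of (5.3).

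The same simulation shows that faster pivoting cannot help.

**Proposition 5.1.** Suppose an algorithm holds a single dictionary for the input, initially that of the origin, and has $S$ further bits of memory. In unit time it may inspect the row of a named variable, perform a pivot, or write a vertex. It may not change the dictionary in any other way. If it enumerates the vertices of the inputs of Theorem 1.1 in time $T$, and $n$ is large, then $TS\ge n^{1-\varepsilon}v$.

**Proof:** Store the co-basic inequalities and their positions in $(\log n)^{O(1)}$ further bits. Each inspection or pivot is then simulated by reading at most one inequality. Apply (5.3). □

### 5.3. Convex hulls

**Proposition 5.2.** Fix $k\ge1$ and $0<\varepsilon<1$. For infinitely many $n$ there is a family of lists of $n$ rational points in dimension $O(\log n)$, with coordinates of $(\log n)^{O(1)}$ bits, such that every point is extreme and every hull is simplicial. The largest number $v$ of facets satisfies $n^{k-\varepsilon}\le v\le n^{k+\varepsilon}$, and enumerating the facets from read-only input requires $TS\ge n^{1-\varepsilon}v$.

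**Proof:** At $w=(1,\dots,1)$ every $z_i$ equals 1, so all the inequalities (2.2) and (4.1) are strict. Take polars with respect to this point. Each inequality becomes a point that depends on that inequality alone, and the vertices of $P_Y$ become the facets of the hull. A facet enumeration algorithm is thus, step for step, a vertex enumeration algorithm. □

## 6. Example

We illustrate Section 2 with four letters, the blocks $\{1,2\}$ and $\{3,4\}$, and the words $U=\{1,\,2,\,4,\,13\}$. Here $13$ is the letter 1 followed by the letter 3. Writing $\sigma$ for the slack of the cap, the dictionary at the origin is:

$$
\begin{aligned}
s_1&=1-w_1+w_2\\
s_2&=1+w_1-w_2\\
s_4&=1+w_3-w_4\\
s_{13}&=33-32w_1+32w_2-w_3+w_4\\
\sigma&=16-w_1-w_2-w_3-w_4
\end{aligned}
$$

There are seven configurations: $\emptyset$, $\{1\}$, $\{2\}$, $\{4\}$, $\{1,4\}$, $\{2,4\}$ and $\{1,13\}$. The last has the vertex $(1,0,1,0)$, whose dictionary is:

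$$
\begin{aligned}
w_1&=1+w_2-s_1\\
w_3&=1+w_4+32s_1-s_{13}\\
s_2&=2-s_1\\
s_4&=2+32s_1-s_{13}\\
\sigma&=14-2w_2-2w_4-31s_1+s_{13}
\end{aligned}
$$

Raising $s_{13}$ drives $w_3$ to zero and leads to the configuration $\{1\}$, as in case (3) of Proposition 2.1. Raising $w_2$ or $w_4$ attempts to complete a block. Only $\sigma$ decreases, and the edge ends on the cap, as in case (2). Raising $s_1$ attempts to erase the first letter of $13$ while keeping the second. The cap is met at $s_1=14/31$, before $w_1$ reaches zero, as in case (4).

To see how blocks enforce a parity check, take $y_1+y_2+y_3=0$ on three single bits. It has four blocks, for $\beta=100,\,010,\,001$ and $111$. The word for $y_j$ contains the $j$th letter of each block with $\beta_j=y_j$. The words for $(1,1,0)$ complete no block. Those for $(1,0,0)$ complete the block $100$, so their three facets have no common point.

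## 7. Concluding Remarks

We have shown that on read-only input no algorithm improves the time-space product of reverse search by a polynomial factor for all simple polytopes of logarithmic dimension. This holds at every polynomial output size.

In the model of Section 1, the dependence on $S$ is the correct one for our family. Each vertex of $P$ is affected by at most $L$ cuts. An algorithm that knows $P$ can take $\lfloor S/L\rfloor$ of its vertices at a time, learn in one scan which of their cuts are present, and write the coordinates of the resulting vertices. For $S\ge L$ this takes $O(n+v+nv/S)$ steps.

The bound says nothing once $S\ge n$, and it does not cover algorithms that use the input array as general working memory. It does not decide whether the factor $d$ in $O(ndv)$ is needed, since $d$ is logarithmic here. Nor does it address the vertices of arrangements.

The main question left open is whether Theorem 1.1 holds in a fixed dimension depending only on $k$ and $\varepsilon$. Our construction spends a constant number of coordinates on each of $O(\log n)$ binary parity checks, so a different way of testing membership in the code would be needed.
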